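# BIC with a particle likelihood selects about √(T/N) regimes for a two-regime switching-drift model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The number of regimes of a Switching Markov State-Space Model (SMSSM) can be chosen by BIC, with the likelihood estimated by a particle filter. We show that this criterion rewards extra regimes even when they leave the distribution of the data essentially unchanged, because they make the filter more accurate. We consider $T$ observations from a scalar two-regime model with constant input, in which only the drift switches. The filter uses $N\le T$ particles, the optimal instrumental distribution and multinomial resampling at every step. Its log-likelihood is averaged over runs and maximized globally, with no bound on the order and with parameter bounds that widen slowly with $T$. We prove that BIC then selects $\sqrt{T/N}\,T^{o(1)}$ regimes, with probability tending to one. With the exact likelihood, it selects at most $\log T$.

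*Keywords:* Switching Markov state-space model, Particle filter, Order selection, Filtering variational objective, Quantization

## 1. Introduction

A SMSSM is a linear Gaussian state-space model whose coefficients are driven by a hidden Markov chain with $\kappa$ states, called regimes. Its likelihood is a sum over $\kappa^T$ paths. It is commonly estimated by a particle filter that samples the regimes and integrates out the continuous state [2, 3]. In [1], this estimate is inserted in BIC to choose $\kappa$ for a battery model, and its small dispersion is offered as a justification.

Suppose that the dispersion is removed altogether by averaging over runs. There remains a downward bias, which depends on the hidden structure of the model and not only on the law of its observations. This raises three questions.

1. **Cost of few regimes:** How much likelihood must the filter lose on any model with $\kappa$ regimes?
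2. **Use of extra regimes:** Can additional regimes reduce this loss without changing the law of the data?
3. **Selected order:** At which order does BIC stop?

We answer them for a two-regime scalar model with constant input and switching drift. The criterion is maximized globally over all orders, and noise standard deviations may be as small as $\exp\{-(\log T)^{3/4}\}$. Every candidate loses at least about $T/N$ times a quantization error of the optimal predictor. Extra regimes can store a finer quantization, so the loss keeps decreasing, but more slowly than any power of $\kappa$. The gain therefore exceeds the penalty $\kappa^2\log T$ until $\kappa^2$ is about $T/N$. For a fixed $N$, BIC selects $T^{1/2+o(1)}$ regimes (Theorem 1).

Consistency results for BIC, such as [4, 5], concern the exact likelihood. For a fixed model under mixing conditions, the particle error is described in [6, 7], and its bias is of order $T/N$. The averaged particle log-likelihood is the filtering variational objective of [8, 9, 10]. It is known that variational learning favors models whose bound is tight [11], and [8] gives an independence condition under which this particular bound is exact. The closest work in spirit is [12]. It bounds the growth of the inferred order when the search is restricted to hidden Markov models whose state is determined by the observations, using the dimension of the law of the filter. In our setting the true model is a candidate, the growth is caused by the Monte Carlo method alone, and the exponent is determined from both sides. To our knowledge, this effect has not been established before.

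Section 2 describes the models and the criterion. Section 3 bounds the quantization error, and Section 4 builds a finite representation of the data. Sections 5, 6 and 7 answer the three questions in turn. Section 8 discusses the scope of the result.

## 2. Models and particle criterion

### 2.1. Candidate models

With a constant input, the model of [1] is

$$X_t=A(S_t)X_{t-1}+B(S_t)+\omega_t,\qquad Y_t=C(S_t)X_t+D(S_t)+\varepsilon_t. \tag{1}$$

The chain $S_t$ takes values in $\{1,\dots,\kappa\}$ and has transition matrix $P$. Given the regimes, the noises are independent centered Gaussian variables with variances $\sigma_X^2(S_t)$ and $\sigma_Y^2(S_t)$. We take $S_0=1$ and $X_0\sim\mathcal N(0,\sigma_0^2)$, and observe $Y_{1:T}$.

Some bound on the variances is needed to keep the likelihood finite. Put $\lambda=\log T$ and $a_T=\exp(\lambda^{3/4})$. The set $\mathcal M_\kappa$ contains all parameters $\Theta$ with

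$$|A|\le1,\qquad |B|,|C|,|D|\le a_T,\qquad a_T^{-1}\le\sigma_0,\sigma_X,\sigma_Y\le a_T .$$

### 2.2. Particle likelihood

We use the filter of [1], with $1\le N\le T$ particles. The number $N$ may depend on $T$.

> **Algorithm 1.** Start from $s_0^i=1$. For $t=1,\dots,T$:
> 1. Compute $w_t^i=p_\Theta(y_t\mid s^i_{0:t-1},y_{1:t-1})$ by Kalman filtering.
> 2. Extend each path with $s_t^i\sim p_\Theta(s_t\mid s^i_{0:t-1},y_{1:t})$.
> 3. Resample $N$ paths independently, with probabilities proportional to $w^i_t$.
>
> Output $\hat p_\Theta=\prod_t\big(N^{-1}\sum_i w_t^i\big)$.

The estimate $\hat p_\Theta$ is unbiased. More generally, started from any population, the filter is unbiased for the average of the particles' predictive densities [13]. Define

$$\ell_N(\Theta)=\mathbb E[\log\hat p_\Theta\mid Y_{1:T}]\le\log p_\Theta(Y_{1:T}).$$

With the parameter count of [1], the selected order is

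$$\hat\kappa\in\arg\min_{\kappa\ge1}\Big\{-2\sup_{\Theta\in\mathcal M_\kappa}\ell_N(\Theta)+(\kappa^2+5\kappa)\log T\Big\}. \tag{2}$$

Since $\ell_N$ is continuous in $\Theta$, requiring $P$ to be positive would not change (2).

### 2.3. Data-generating model

**Assumption (H).** The data follow a fixed model (1) with two regimes, a positive transition matrix and $B(1)\ne B(2)$. The other coefficients do not switch, $0<|A|\le1$, $C\neq0$, and $\sigma_X,\sigma_Y>0$. The variance $\sigma_0^2$ is the steady-state variance of the Kalman filter.

This includes $A=1$, as in a state-of-charge equation. Unless stated otherwise, $A,B,C,D$ now denote the true coefficients. Let $\gamma$ be the steady-state Kalman gain and $\varsigma^2$ the innovation variance. Then $\rho=A(1-\gamma C)$ satisfies $0<|\rho|<1$. Define residuals by $\chi_0=0$ and

$$R_t=(Y_t-D-CA\chi_{t-1})/\varsigma,\qquad \chi_t=A\chi_{t-1}+\gamma\varsigma R_t .$$

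Subtracting this recursion from the Kalman filter that knows the regimes gives

$$R_t=W_t+\xi_t,\qquad W_t=\rho W_{t-1}+b(S_t),\qquad W_0=0. \tag{3}$$

Here $b=CB/\varsigma$, and the $\xi_t$ are i.i.d. $\mathcal N(0,1)$, independent of the regimes. The process $W$ is bounded. The map $Y\mapsto R$ is affine, triangular and invertible, so we express all likelihoods as densities of $R$. The true one is denoted by $p^\star$.

Conversely, consider any hidden Markov model for the residuals of the form

$$R_t=z(S'_t)+\delta\xi_t. \tag{4}$$

It is a SMSSM for $Y$ with the same regimes. Indeed, keep $A$ and $C$, multiply $\sigma_0,\sigma_X,\sigma_Y$ by $\delta$, and take the intercepts $\gamma\varsigma z$ and $D+(1-\gamma C)\varsigma z$. The gain is unchanged, and the Kalman mean along every regime path is $\chi_t$.

### 2.4. Conventions

Throughout, $T$ is large, $l=\lceil\lambda^2\rceil$ and $n=2l^2$. The positive constants $c,K$ depend only on the true model and may change between lines. Numbered constants stay fixed.

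- The symbol $\mathrm{negl}$ denotes a quantity that is $O(T^{-j})$ for every $j$, uniformly in the other variables.
- We write $a\approx b$ if $a/b=1+\mathrm{negl}$, and $a\lesssim b$ if $a\le\exp(K\lambda^{1/3})\,b$. The latter absorbs powers of $\lambda$.
- The box $\mathbb B$ is the set of sequences, of the length under consideration, with all entries in $[-\lambda,\lambda]$. The data lie in $\mathbb B$ with probability $1-\mathrm{negl}$.
- For densities of $n$ observations, $H(f,g)^2=\int_{\mathbb B}(\sqrt f-\sqrt g)^2$. The distance from $f$ to a set $\mathcal C$ is $H(f,\mathcal C)$.

## 3. Quantization of the predictive distribution

Let $p_t$ be the true density of $R_{t+1:t+n}$ given $R_{1:t}$. Define

$$q(M)=\inf_{|\mathcal C|\le M}\mathbb E\,H(p_{2n},\mathcal C)^2,$$

where $\mathcal C$ ranges over sets of sub-probability densities. We bound $q$ from below by showing that many moments of the predictor vary freely.

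### 3.1. A polynomial parametrization

Take $t=2n$, $d=\lceil\lambda^{1/3}\rceil$ and $m_k=\mathbb E[W_{t+1}^k\mid R_{1:t}]$. For a regime path $s$, let $w_k$ be the corresponding value of $W_k$. Put $U_j=\sum_{k=j}^t\rho^{k-j}R_k$. The posterior probability of $s_{1:t+1}$ is proportional to

$$P(s_{1:t+1})\,\exp\Big(-\tfrac12\sum_{k\le t}w_k^2\Big)\exp\Big(\sum_{j\le t}b(s_j)U_j\Big). \tag{5}$$

Condition on the true regimes and on $U_{1:t-2d-1}$, and set

$$x_j=\exp\{(b(2)-b(1))U_{t-j}\},\qquad 0\le j\le2d.$$

Then $m_k=F_k(x)/F_0(x)$, where each $F_k$ is affine in each $x_j$. We normalize by $F_0(0)=1$. Changing one regime changes the first two factors of (5) by a bounded ratio. Hence $\partial_jF_0(0)\ge c$ and $F_0(x)\le\prod_j(1+Kx_j)$.

With $F=(F_0,\dots,F_d)^\top$, the Jacobian of $(x_1,\dots,x_d)\mapsto(m_1,\dots,m_d)$ is $\mathcal D(x)/F_0(x)^{d+1}$, where

$$\mathcal D=\det(F,\partial_1F,\dots,\partial_dF).$$

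### 3.2. Size of the Jacobian

At $x=0$, the columns are the moment vectors of $w_{t+1}$ under positive measures of mass at least $c$. In the first column, the regimes at times $t-2d,\dots,t$ all equal 1. In column $j\ge1$, only the regime at time $t-j$ is changed.

Since $s_t=1$ in every column, $b(s_{t+1})$ is an independent additive term with a common law. Removing it is a unitriangular operation on moments. Thus $\mathcal D(0)$ is the integral of a Vandermonde determinant in the values of $\rho w_t$.

Up to a common shift and an error $K|\rho|^{2d}$, the values of $w_t$ are $0$ and $(b(2)-b(1))\rho^j$ for $1\le j\le d$. They are separated by $c|\rho|^d$. The integrand therefore has constant sign, and $|\mathcal D(0)|\ge e^{-Kd^3}$.

Given the regimes, $U$ has density proportional to $\exp\{-\frac12\sum_j(U_j-\rho U_{j+1}-W_j)^2\}$, with $U_{t+1}=0$. So each $U_j$, given any set of the others, is Gaussian with variance at least $1/2$. Its conditional density is at most 1.

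Now move $x_0,\dots,x_{2d}$ from zero to their values, one at a time. Each step multiplies $\mathcal D$ by at most $d+1$ factors $1-x_j/z$, where the complex roots $z$ depend only on the variables already set. We have $|1-x_j/z|\ge|1-x_j/|z||$ and $\int\log^-|1-e^u|\,du<\infty$. Consequently

$$\mathbb E\log^-|\mathcal D(x)/\mathcal D(0)|\le Kd^2 .$$

Let $\mathcal E$ be the event that $|\mathcal D(x)|\ge e^{-d^3}|\mathcal D(0)|$ and $\max_{0\le j\le2d}|U_{t-j}|\le d$. Its probability tends to one. On $\mathcal E$, the Jacobian has modulus at least $e^{-Kd^3}$.

### 3.3. Probability of a small ball

Condition also on $x_0$ and $x_{d+1:2d}$. On the range allowed by $\mathcal E$, the density of $x_{1:d}$ is at most $e^{Kd^2}$. By Bézout's theorem, a value of $m_{1:d}$ has at most $d^d$ nondegenerate preimages. The change of variables formula gives, for every cube $I$ of side $h$,

$$\mathbb P(\mathcal E,\ m_{1:d}\in I)\le e^{Kd^3}h^d .$$

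The moment $m_k$ is the predictive expectation of the $k$-th Hermite polynomial of $R_{t+1}$, whose second moment is at most $e^{Kd^2}$. By Cauchy–Schwarz, two values of $p_t$ in the same $H$-ball of radius $h$ have moments within $e^{Kd^2}(h+\mathrm{negl})$.

Take $h=e^{-K_0d^2}$ with $K_0$ large. Since $d^3\ge\lambda$, the event that $\mathcal E$ holds and $p_t$ lies in a given ball has probability at most $T^{-2}$. Any $T$ balls therefore miss $p_t$ with probability at least $1/2$. We obtain the following proposition.

**Proposition 1.** *Under (H), there is $K_1$ such that $q(M)\ge\delta:=\exp(-K_1\lambda^{2/3})$ for all $M\le T$.*

This value of $\delta$ is used from now on.

## 4. A finite representation of the data

We now approximate (3) by a finite hidden Markov model, with negligible error, and collect the properties of its filter.

### 4.1. Construction

We first move a little noise into the state. Put $\tau=1/\lambda$, $\beta^2=(1-\rho^2)\tau^2$, $\alpha=\tau^2/\beta$ and $\sigma^2=1-\rho^2\alpha^2$. With independent standard Gaussian noises and $V_0\sim\mathcal N(0,\tau^2)$, let

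$$V_t=\rho V_{t-1}+b(S_t)+\beta\xi'_t,\qquad Z_t=V_t-\alpha\xi'_t+\sqrt{\sigma^2-\delta^2}\,\xi''_t,\qquad R_t=Z_t+\delta\xi_t .$$

Then $R_t-W_t$ has variance 1, and its covariance at lag $k\geq1$ is $\rho^k(\tau^2-\alpha\beta)=0$. So $R$ has exactly the law (3).

Let $g_\zeta$ be the density of $R_{1:m}$ given $(S_0,V_0)=\zeta=(s,v)$. It is a mixture, over regime paths, of Gaussian laws with

$$\text{mean } w+v\boldsymbol\rho,\qquad\text{covariance } I-\tau^2\boldsymbol\rho\boldsymbol\rho^\top,\qquad \boldsymbol\rho=(\rho,\dots,\rho^m)^\top. \tag{6}$$

Choose $v_*$ with $|\rho|v_*+\max|b|\le v_*-1$. Restrict $V$ to $\lambda^{-2}\mathbb Z\cap[-v_*,v_*]$, and $Z$ to $\mathcal Z=(\delta/\lambda)\mathbb Z\cap[-2\lambda,2\lambda]$. Renormalizing the transition density gives a kernel $Q(\zeta;z,\zeta')$ on a set $\mathcal X$ of at most $K\lambda^2$ states. The initial law gives a distribution $\pi_0$ in the same way. Note that $\log Q$ is $K\lambda$-Lipschitz in $z$.

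Let $f_\zeta$ be the density of the observations of this finite model, and write $f_\mu=\sum_\zeta\mu(\zeta)f_\zeta$ for any vector $\mu$. Let $\mathcal P$ be the simplex on $\mathcal X$. The Bayes update of $\nu\in\mathcal P$ by observations $r$ is $\Psi(\nu,r)$, and $\pi_t=\Psi(\pi_0,R_{1:t})$.

Consider the one-step recursion for $g_\zeta(r_{1:m})$, with $r\in\mathbb B$ and a fixed regime path. It integrates over $z$ a Gaussian function of width of order $\delta$, centered at $r_1+o(1)$. It then integrates over $v'$ a Gaussian function of width of order $\tau$, centered at $\rho v+b(s')+o(1)$.

Each width is at least $c\lambda$ meshes, and each center is at least $c\lambda$ widths from the ends of the grid. By Poisson summation and the Gaussian tail bound, replacing the integrals by sums causes a relative error $O(e^{-c\lambda^2})$. The same holds for the normalizing constants and the initial law. By induction, $f_\zeta\approx g_\zeta$ and $f_{\pi_0}\approx p^\star$ on $\mathbb B$, for $m\le2T$.

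### 4.2. Dependence on the initial state

Put $\Xi(r)=1+\sum_k|\rho|^k|r_k|$. By (6), each term of $g_{s,v}$ depends on $(s,v)$ only through a factor

$$P(s,s_1)\exp(uv-u'v^2),\qquad |u|\le K\Xi(r),\quad 0\le u'\le K. \tag{7}$$

Hence $f_\nu/f_{\nu'}\le e^{K\Xi}$ on $\mathbb B$. Also by (6), $\Xi$ is uniformly sub-Gaussian. We can thus choose $K_2$ such that the set $\mathbb G=\{r\in\mathbb B:\Xi(r)\le K_2\lambda^{1/3}\}$ satisfies $\int_{\mathbb B\setminus\mathbb G}e^{K\Xi}f_\nu\le\delta^2$ for each fixed $K$ and large $T$.

On $\mathbb G$, (7) bounds the entire function $v\mapsto g_{s,v}/f_{\pi_0}$ by $\exp(K\lambda^{2/3})$ in the complex disc $|v|\le\lambda^{1/3}$. Its Taylor remainder on $[-v_*,v_*]$ after $j$ terms is at most $2\exp(K\lambda^{2/3})(v_*\lambda^{-1/3})^j$. This is below $\delta/2$ for some $j\le K\lambda^{2/3}/\log\lambda$.

### 4.3. Forgetting

By (6), the posterior of $s_{1:n}$ given $\zeta$ and $r_{1:n}$ is a Gibbs measure. Its pair interactions are bounded by $K|\rho|^{|j-k|}$, with $\zeta$ acting as site 0. The observations enter only through single-site terms.

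Changing the past therefore changes the conditional law of the remaining sites by a bounded factor. The factor is $1+O(|\rho|^l)$ if the last $l$ sites of the past are unchanged.

Couple the posteriors for two values of $\zeta$ on successive blocks of $l$ sites. Each block agrees with conditional probability at least $c$. After the first agreement, all remaining sites can be made to agree with probability $1-O(|\rho|^l)$. So the last $n/2$ sites agree with probability $1-\mathrm{negl}$.

On $\mathbb B$, the conditional density of $r_{n+1:m}$ given $(\zeta,s_{1:n},r_{1:n})$ equals, up to a factor $1+\mathrm{negl}$, its value under (3). This is because $|\rho|^n$ is negligible in (6). As a function of $s_{1:n}$, it varies by a factor at most $T^K$, and by a factor $1+\mathrm{negl}$ when the last $n/2$ sites are fixed. Its posterior average therefore depends on $\zeta$ only through a factor $1+\mathrm{negl}$.

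It follows that $p_t\approx f_{\pi_t}\approx f_{\Psi(\pi_0,R_{t-n+1:t})}$ on $\mathbb B$, when $n\le t\le T$ and $R_{1:t}\in\mathbb B$. Moreover, by coupling the regime chains in (3), the law of $R_{t-n+1:t}$ given $R_{1:t-2n}$ is within $\mathrm{negl}$ in total variation of the law of $R_{n+1:2n}$. We have proved the following.

**Proposition 2.** *Under (H), for $\nu,\nu'\in\mathcal P$ and sequences of length $m\le2T$:*

*(a) $f_{\pi_0}\approx p^\star$ on $\mathbb B$, and $\int_{\mathbb B}f_\nu=1-\mathrm{negl}$.*

*(b) $f_\nu/f_{\nu'}\le e^{K\Xi}$ on $\mathbb B$, and $\int_{\mathbb B\setminus\mathbb G}e^{K\Xi}f_\nu\le\delta^2$.*

*(c) For $m=n$, there is a linear map $J$ of rank $k\le K\lambda^{2/3}/\log\lambda$ such that $|f_\nu/f_{\pi_0}-J\nu|\le\delta$ on $\mathbb G$.*

*(d) For $m\ge n$, $(f_\nu/f_{\nu'})(r_{1:m})\approx(f_\nu/f_{\nu'})(r_{1:n})$ on $\mathbb B$.*

*(e) For $2n\le t\le T$, $R_{1:t-2n}\in\mathbb B$ and any set $\mathcal C$ of sub-probability densities,*

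$$\mathbb E[H(p_t,\mathcal C)^2\mid R_{1:t-2n}]=\mathbb E\,H(p_{2n},\mathcal C)^2+\mathrm{negl}.$$

## 5. Likelihood lost by models with few regimes

Fix $\Theta\in\mathcal M_\kappa$ with $\kappa\le T$. After resampling at time $t$, let $\hat f^i$ be the predictive density of $R_{t+1:t+n}$ given particle $i$. Let $\bar f$ be the average of the $\hat f^i$. We show that one particle cannot follow $p_t$ closely, and that $N$ particles gain at most a factor of order $N$.

### 5.1. One particle

The density $\hat f^i$ is determined by the particle's regime, its Kalman mean $\hat x$, its Kalman variance $\hat v$, and $\chi_t$. Along each future regime path, $Y_{t+1:t+n}$ is Gaussian with covariance at least $a_T^{-2}I$ and mean affine in $\hat x$. We discretize the three continuous quantities in turn.

- If $R_{t-2n+1:t}\in\mathbb B$, then $\chi_t$ is within $Kn\lambda$ of $A^{2n}\chi_{t-2n}$. Changing $\chi_t$ translates the observations, and is $Ka_T\sqrt n$-Lipschitz in $L^1$.
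- The variable $\log\hat v$ ranges over a fixed interval of length $K\lambda$, and the predictive law is $K$-Lipschitz in it.
- As $\hat x$ ranges over $\mathbb R$, the density traces a curve of length at most $a_T\lambda^K$ in $L^1(\mathbb B)$. To see this, whiten each Gaussian component and rotate so that its mean moves along the first axis. The image of $\mathbb B$ has diameter at most $a_T\lambda^K$. The length is at most this diameter times $\int|\varphi'|$, where $\varphi$ is the standard normal density.

Now $H^2$ is bounded by the $L^1$ distance, and $\lambda,\delta^{-1}\le a_T$. Hence, when $R_{t-2n+1:t}\in\mathbb B$, the density $\hat f^i$ is within $\delta$ in $H$ of a set of at most $\kappa a_T^{K_3}$ sub-probability densities. This set depends only on $\Theta$ and $R_{1:t-2n}$.

Let $\mathcal F_t$ be generated by the data and the particles up to time $t$. For $\kappa a_T^{K_3}\le M\le T$ and $R_{1:t-2n}\in\mathbb B$, Propositions 1 and 2(e) give

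$$\mathbb E[H(\hat f^1,p_t)^2\mid\mathcal F_{t-2n}]\ge\tfrac12q(M)-\delta^2-\mathrm{negl}\ge\tfrac13q(M). \tag{8}$$

### 5.2. Averaging over the particles

Let $G_1,\dots,G_N\ge0$ be i.i.d. with finite mean $\mu$ and average $\bar G$. For $a\ge0$, we claim that

$$\mathbb E(\sqrt{G_1}-\sqrt a)^2\le26N\,\mathbb E(\sqrt{\bar G}-\sqrt a)^2. \tag{9}$$

Put $\psi(x)=\mathbb E[\sqrt{\bar G}\mid G_1=x]$. Jensen's inequality gives $\psi'(x)\ge1/(2N\sqrt{x+\mu})$. Projecting on sums of functions of one variable yields

$$\operatorname{Var}\sqrt{\bar G}\ge N\operatorname{Var}\psi(G_1)\ge\frac{\operatorname{Var}\sqrt{G_1+\mu}}N\ge\frac{\mathbb E(\sqrt{G_1+\mu}-\sqrt{2\mu})^2}{2N}\ge\frac{\mathbb E(\sqrt{G_1}-\sqrt\mu)^2}{12N}.$$

By convexity, $(\sqrt\mu-\sqrt a)^2\le\mathbb E(\sqrt{\bar G}-\sqrt a)^2$. Together these prove (9).

Resampled particles are conditionally i.i.d. Applying (9) pointwise and integrating, (8) becomes

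$$\mathbb E[H(\bar f,p_t)^2\mid\mathcal F_{t-2n}]\ge q(M)/(78N).$$

The ratio $\Lambda_t=\hat p_\Theta(R_{1:t})/p^\star(R_{1:t})$ is an $\mathcal F_t$-martingale. Unbiasedness and Jensen's inequality give

$$\mathbb E\big[\sqrt{\Lambda_{t+n}/\Lambda_t}\mid\mathcal F_t\big]\le\int\sqrt{\bar fp_t}\le1-\tfrac12H(\bar f,p_t)^2 .$$

By Cauchy–Schwarz and the martingale property,

$$\mathbb E\big[\sqrt{\Lambda_{t+n}/\Lambda_{t-2n}}\mid\mathcal F_{t-2n}\big]\le\exp\{-cq(M)/N\}.$$

We multiply over blocks of length $3n$ and use Jensen's inequality once more:

$$\mathbb E\big[\exp\{\tfrac12(\ell_N(\Theta)-\log p^\star)\};\,\mathbb B\big]\le\exp\{-cTq(M)/(nN)\}. \tag{10}$$

### 5.3. Uniformity in the parameters

On $\mathbb B$ we have $|Y_t|\le KT\lambda$. Along any regime path, the mean and covariance of $Y_{1:t}$ and their parameter derivatives are polynomially bounded in $T$, since $|A(s)|\le1$. The covariance is at least $a_T^{-2}I$. So $\log p_\Theta(y_t\mid s_{0:t},y_{1:t-1})$ is bounded by $T^{K_4}$, and is $T^{K_4}$-Lipschitz in the parameters other than $P$.

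Put $j_0=2K_4+9$. Partition $\mathcal M_\kappa$ by rounding these parameters, and the numbers $\max\{\log P(i,j),-T^{j_0}\}$, to precision $T^{-j_0}$. There are at most $\exp(K\kappa^2\lambda)$ classes.

Within a class, the vectors $\big(P(s_{t-1},j)\,p_\Theta(y_t\mid s_{0:t-1},j,y_{1:t-1})\big)_j$ differ in $\ell^1$ by a fraction at most $KT^{-K_4-9}$ of their sum. Two runs can thus be coupled to draw the same paths, except with probability $KT^{-K_4-7}$. As $|\log\hat p_\Theta|\le KT^{K_4+1}$, the function $\ell_N$ varies by at most 1 in each class. Markov's inequality in (10) and a union bound over the classes give the following result.

**Proposition 3.** *Assume (H), and let $\kappa_1a_T^{K_3}\le M\le T$. With probability tending to one,*

$$\max_{\kappa\le\kappa_1}\ \sup_{\Theta\in\mathcal M_\kappa}\ell_N(\Theta)\le\log p^\star-\frac{c\,Tq(M)}{nN}+K\kappa_1^2\lambda .$$

## 6. Regimes that imitate the filter

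We now build a model whose regimes are rounded values of the filter $\pi_t$. The rounding is random and unbiased, so the law of the observations is preserved. Writing a belief as a convex combination of grid beliefs is a classical device in partially observed control [14]. Here the grid must be finer than a given quantizer while having only $T^{o(1)}$ times as many points.

### 6.1. Two estimates

Write $H(\nu,\nu')=H(f_\nu,f_{\nu'})$. For sequences of length $m$, put $\|\mu\|_m^2=\int_{\mathbb G}f_\mu^2/f_{\pi_0}$. Then

$$H(\nu,\nu')\lesssim\|\nu-\nu'\|_n+\delta,\qquad\|\nu-\nu'\|_m\lesssim H(\nu,\nu')+\delta\quad(m\le T). \tag{11}$$

Indeed, by Proposition 2(b), $\|\nu-\nu'\|_m$ is comparable to the Hellinger distance on $\mathbb G$, and $\mathbb B\setminus\mathbb G$ contributes $O(\delta)$. The Hellinger distance at length $m$ is at most $H+\mathrm{negl}$. This follows by marginalization if $m\le n$, and from Proposition 2(d) otherwise.

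Next, define the function of $r_{1:m}$

$$\Omega_m(h)=\sup\big\{|f_\nu/f_{\nu'}-1|:\ H(\nu,\nu')\le h\big\}.$$

By symmetry, it also bounds $|\log(f_\nu/f_{\nu'})|$. For every $\pi\in\mathcal P$,

$$\int_{\mathbb B}\Omega_m(h)^2f_\pi\lesssim h^2+\delta^2. \tag{12}$$

To prove this, take an orthonormal basis $(\phi_i)$ of the span of the $f_\zeta/f_{\pi_0}$ in $L^2(\mathbb G,f_{\pi_0})$. It has at most $K\lambda^2$ elements. On $\mathbb G$, (11) and Cauchy–Schwarz give $\Omega_m(h)^2\lesssim(h+\delta)^2\sum_i\phi_i^2$. Proposition 2(b) handles $\mathbb B\setminus\mathbb G$.

### 6.2. Construction of the model

Fix $M\le T$. Take a set of $M$ densities with mean squared error at most $2q(M)$. Replace each by a nearest $f_\nu$, which at most doubles its distance to any $f_{\pi_t}$. This gives a set $\mathcal C\subset\mathcal P$. Put $d_t=H(\pi_t,\mathcal C)$.

In this section, $\mathbb E_0$ denotes expectation under $f_{\pi_0}$. Every integrand is set to zero when the observations it involves leave $\mathbb B$. By Proposition 2(a) and (e), and since $n\le Tq(M)$,

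$$\sum_{t\le T}\mathbb E_0d_t^2\le KTq(M). \tag{13}$$

Let $\eta=\exp(-K_5\lambda^{1/3})$. The constant $K_5$ is chosen below, and the constants hidden in $\lesssim$ do not depend on it. Identify the range of $J$, with the norm of $L^2(\mathbb G,f_{\pi_0})$, with Euclidean $\mathbb R^k$.

For each $\nu^\circ\in\mathcal C$, consider the balls around $J\nu^\circ$ of radii $h=\delta,2\delta,4\delta,\dots$, until $J\mathcal P$ is covered. There are $O(\lambda)$ radii. Cover each ball by $(Kk/\eta)^k$ cubes of diameter $\eta h$.

The preimage of a cube in $\mathcal P$ is a polytope in dimension $|\mathcal X|-1$, defined by $|\mathcal X|+2k$ inequalities. It has at most $(|\mathcal X|+2k)^{2k+1}$ vertices. Let $\mathcal W$ consist of all these vertices and $\pi_0$. Then

$$|\mathcal W|\le M\exp\{O(k\lambda^{1/3})\}=M\exp\{O(\lambda/\log\lambda)\}.$$

For $\nu\in\mathcal P$, take its nearest center in $H$, the smallest ball around that center containing $J\nu$, and a cube of its cover containing $J\nu$. Write $\nu$ as a convex combination of the vertices of that polytope. This defines a random rounding $\nu'\in\mathcal W$ with mean $\nu$. By (11) and Proposition 2(c),

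$$H(\nu,\nu')\lesssim\eta H(\nu,\mathcal C)+\delta. \tag{14}$$

The model $\Theta_M$ has regimes $(z,\nu)\in\mathcal Z\times\mathcal W$ and starts from $(0,\pi_0)$. From a regime with second component $\nu$, it makes the following transition:

1. Draw $z$ with probability $\sum_{\zeta,\zeta'}\nu(\zeta)Q(\zeta;z,\zeta')$.
2. Compute the posterior $\tilde\nu$ of $\zeta'$ given $z$.
3. Round $\tilde\nu$ to $\nu'$, move to $(z,\nu')$, and emit $z+\delta\xi$.

By (4), this is a SMSSM. It satisfies the parameter bounds because $\lambda/\delta=o(a_T)$. Since the rounding is unbiased, induction shows that the future observations from $(z,\nu)$ have density exactly $f_\nu$. In particular $p_{\Theta_M}=f_{\pi_0}$.

### 6.3. All particles follow the filter

Let the data lie in $\mathbb B$. A particle at $\nu_{j-1}$ has weight $f_{\nu_{j-1}}(R_j)$, and its proposed successor has mean $\nu_j^-=\Psi(\nu_{j-1},R_j)$.

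Since $\log Q$ is $K\lambda$-Lipschitz in $z$, the proposal satisfies $|z_j-R_j|\le\lambda\delta$ with probability $1-\mathrm{negl}$. In that case $\tilde\nu_j$ is within $K\lambda^2\delta$ of $\nu_j^-$ in $\ell^1$, because $\nu_j^-$ is the average of $\tilde\nu_j$ under the proposal. Thus $H(\tilde\nu_j,\nu_j^-)\lesssim\delta$ by (11).

Call a possible path *admissible* if $|z_j-R_j|\le\lambda\delta$ at every step. Let $\Delta_t$ be the maximum of $H(\nu_t,\pi_t)$ over admissible paths. It depends only on $R_{1:t}$, so its analysis is unaffected by resampling.

We have $H(\tilde\nu_j,\mathcal C)\le H(\tilde\nu_j,\nu_j)+\Delta_j+d_j$. For $K_5$ large, (14) therefore implies

$$H(\nu_j,\nu_j^-)\le h_j:=e^{K\lambda^{1/3}}\{\eta(\Delta_j+d_j)+\delta\}.$$

We compare $f_{\nu_t}$ and $f_{\pi_t}$ at $R_{t+1:t+n}$ by telescoping through the measures $\Psi(\nu_j,R_{j+1:t})$. By Bayes' formula, step $j$ contributes to the log-ratio

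$$\log\frac{f_{\nu_j}}{f_{\nu_j^-}}(R_{j+1:t+n})-\log\frac{f_{\nu_j}}{f_{\nu_j^-}}(R_{j+1:t}).$$

Its modulus is at most $\Omega_{t+n-j}(h_j)+\Omega_{t-j}(h_j)$. We keep the steps $j>\max(t-n,0)$. The remaining term is zero if $t\le n$, and negligible otherwise by Proposition 2(d).

Now $(\sqrt f-\sqrt g)^2\le\max(f,g)\log^2(f/g)$. Hence, by Proposition 2(b),

$$\Delta_t^2\lesssim\mathbb E_0\Big[\max_{\nu_t}\log^2\frac{f_{\nu_t}}{f_{\pi_t}}(R_{t+1:t+n})\,\Big|\,R_{1:t}\Big]+\delta^2 .$$

Given $R_{1:j}$, the radius $h_j$ is fixed and the future has density $f_{\pi_j}$. We apply (12) and sum over $t$:

$$\sum_t\mathbb E_0\Delta_t^2\lesssim\eta^2\sum_t\mathbb E_0(\Delta_t^2+d_t^2)+T\delta^2 .$$

For $K_5$ large, the terms in $\Delta_t$ on the right are absorbed. With (13), this gives

$$\sum_t\mathbb E_0\Delta_t^2\lesssim T\{\eta^2q(M)+\delta^2\}. \tag{15}$$

### 6.4. Loss of likelihood

We use the usual martingale decomposition of the particle likelihood [13]. Put $L_t(\nu)=f_\nu(R_{t+1:T})$, with $L_T=1$. Let $\bar\nu_t$ be the average of the resampled particles. Telescoping gives

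$$\frac{\hat p_{\Theta_M}}{f_{\pi_0}(R_{1:T})}=\prod_{t=1}^TG_t,\qquad G_t=\frac{L_t(\bar\nu_t)}{L_t(\Psi(\bar\nu_{t-1},R_t))}.$$

Given the data and the earlier particles, $G_t$ has mean 1.

For data in $\mathbb B$, put $\Gamma_t=\exp\{K\Xi(R_{t:T})\}$. By Proposition 2(b), the normalized weights are at most $\Gamma_t/N$, and any two values of $L_t$ have ratio at most $\Gamma_t$. The proposal step and the resampling step each contribute at most

$$\frac{\Gamma_t}N\,\mathbb E\big(L_t(\nu_t^1)-L_t(\pi_t)\big)^2$$

to the conditional variance of $L_t(\bar\nu_t)$. Here $\nu_t^1$ is one resampled particle, and the expectation has the same conditioning.

Use $-\log G\le1-G+(G-1)^2/G$, and enlarge the constant in $\Gamma_t$. We obtain

$$\mathbb E[-\log G_t\mid R]\le\frac{\Gamma_t}N\,\mathbb E\Big[\Big(\frac{L_t(\nu_t^1)}{L_t(\pi_t)}-1\Big)^2\,\Big|\,R\Big].$$

The last expectation is always at most $\Gamma_t\le T^K$. All particles are admissible with probability $1-\mathrm{negl}$, so it is also at most $\Omega_{T-t}(\Delta_t)^2+\mathrm{negl}$.

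Use the first bound when $R_{t:T}\notin\mathbb G$ and the second otherwise. Proposition 2(b), (12) and (15) give

$$\mathbb E_0[\log f_{\pi_0}-\ell_N(\Theta_M)]\lesssim\frac TN\{\eta^2q(M)+\delta^2\}.$$

Since $\delta\le q(M)$, we can fix $K_5$ so that the left side is at most $Tq(M)/(n^2N)$. The integrand is nonnegative. Markov's inequality and Proposition 2(a) yield the following.

**Proposition 4.** *Assume (H), and let $1\le M\le T$. There is a candidate $\Theta_M$, independent of the data, with at most $M\exp(K\lambda/\log\lambda)$ regimes. Its observation law is within $\mathrm{negl}$ of the true law in total variation. With probability tending to one,*

$$\ell_N(\Theta_M)\ge\log p^\star-\frac{Tq(M)}{n^{3/2}N}-1 .$$

## 7. Order selection

Let $\theta=\lceil\exp(K_6\lambda/\log\lambda)\rceil$ exceed both $a_T^{K_3}$ and the factor $\exp(K\lambda/\log\lambda)$ of Proposition 4. The statements below hold with probability tending to one.

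### 7.1. Small orders are rejected

Put $\kappa_1=\lfloor\theta^{-3}\sqrt{T/N}\rfloor$. Suppose $\kappa_1\ge1$, as otherwise there is nothing to prove, and take $M=\kappa_1\theta$.

The model $\Theta_M$ has at most $\kappa_1\theta^2$ regimes. Its penalty and the term $K\kappa_1^2\lambda$ of Proposition 3 are both $O(\lambda\theta^{-2}T/N)$. By Proposition 1, they are $o\big(Tq(M)/(nN)\big)$, and this last quantity tends to infinity. Propositions 3 and 4 then show that $\Theta_M$ beats every model of order at most $\kappa_1$. Thus

$$\hat\kappa>\theta^{-3}\sqrt{T/N}.$$

The same argument applies to AIC, whose penalty is smaller.

### 7.2. Large orders are rejected

For $\kappa\le\sqrt T$, we bound the normalizing sum of the maximized likelihood, as in universal coding [15, 16]. Given a row $p$ of a transition matrix, round each $\sqrt{p_j}$ up to a multiple of $\sqrt{\kappa/T}$, and call its square $p'_j$. A volume bound leaves at most $(KT/\kappa^2)^{\kappa/2}$ possible rows $p'$.

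Since $p'_j\ge p_j$, the Kullback–Leibler divergence from $p$ to the normalized $p'$ is at most

$$\sum_j\{p_j\log(p_j/p'_j)-p_j+p'_j\}\le2\sum_j(\sqrt{p'_j}-\sqrt{p_j})^2\le2\kappa^2/T .$$

Applying this to the empirical transition matrix of each path gives

$$\sum_{s_{1:T}}\sup_PP(s_{1:T})\le(KT/\kappa^2)^{\kappa^2/2}.$$

By the Lipschitz bound of Section 5.3, the other parameters can be restricted to $\exp(K\kappa\lambda)$ values, at the cost of a bounded factor on $\mathbb B$. Hence $\int_{\mathbb B}\sup_\Theta p_\Theta\le e^{K\kappa\lambda}(KT/\kappa^2)^{\kappa^2/2}$. Markov's inequality gives, simultaneously for all $\kappa\le\sqrt T$,

$$2\sup_{\mathcal M_\kappa}\log p_\Theta-(\kappa^2+5\kappa)\lambda\le2\log p^\star-2\kappa^2\log\kappa+K\kappa^2+K\kappa\lambda. \tag{16}$$

For $\kappa>\sqrt T$, the left side of (16) is at most $2T\log(Ka_T)-T\lambda\le-T\lambda/2$. On the other hand, $\log p^\star\ge-KT$ by (3).

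Now recall that $\ell_N\le\log p_\Theta$, and compare with the model of Proposition 4 for $M=1$. This excludes $\hat\kappa>\sqrt T$ and gives

$$\hat\kappa^2\log\hat\kappa\le K(\hat\kappa^2+\hat\kappa\lambda+T/N+\theta^2\lambda).$$

Therefore $\hat\kappa\le\theta^2\sqrt{T/N}$.

If the exact likelihood is used in (2), we compare with the true model instead. The last two terms then disappear, and the selected order is at most $\lambda$. We arrive at the main result.

**Theorem 1.** *Let the data satisfy (H), let $1\le N\le T$, and let $\hat\kappa$ be defined by (2) with the classes $\mathcal M_\kappa$ of Section 2.1. There is a constant $K$, depending only on the true model, such that*

$$\mathbb P\left(\Big|\log\hat\kappa-\frac12\log\frac TN\Big|\le K\frac{\log T}{\log\log T}\right)\longrightarrow1\qquad(T\to\infty).$$

*The lower bound on $\hat\kappa$ also holds for AIC. If $\ell_N$ is replaced in (2) by the exact log-likelihood, the selected order is at most $\log T$ with probability tending to one.*

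## 8. Discussion

For a two-regime model with switching drift, we have determined the growth exponent of the order selected by BIC from an averaged particle log-likelihood. With $N=T^a$ and $0\le a\le1$, this order is $T^{(1-a)/2+o(1)}$. It cannot remain bounded unless $N\ge T^{1-o(1)}$.

The mechanism differs from ordinary overfitting. The model that defeats all small orders is built without looking at the data, and its observation law is asymptotically indistinguishable from the true one. Its additional regimes store the state of a filter and need not have any physical meaning. A small dispersion across runs therefore does not, by itself, validate the criterion.

The theorem concerns the global maximum of the particle criterion. It does not describe the local solution returned by a Monte Carlo EM algorithm, nor a search limited to a few orders, so it does not contradict the experiments of [1]. The construction also uses noise levels of order $\exp\{-K(\log T)^{2/3}\}$, and the exponent is not claimed under a fixed variance floor. Time-varying inputs and true models with a switching observation gain remain to be studied.
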